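# How Much Can Resilience Buy? The Complexity of Bounded Parameter-wise Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaRem (Liu et al., 2020) multiplies the learning rate of each parameter by a factor in $[1-\lambda,1+\lambda]$. Two parameters therefore have learning rates within a ratio $K=(1+\lambda)/(1-\lambda)$, and no parameter ever moves uphill along its current gradient. We ask what the best possible rule of this form achieves on Lipschitz convex functions. In every fixed dimension $d\ge2$, the answer has a phase transition at $K=\varepsilon^{-1/2}$, where $\varepsilon$ is the accuracy. Below it, the optimal number of steps is $\Theta(K^{-3}\varepsilon^{-2})$. Above it, the optimal number is $\Theta(\log(1/\varepsilon))$, so the exponent jumps from $1/2$ to $0$. The polynomial lower bound holds even for rules that know the objective. When the ratio is unrestricted, the high-accuracy complexity is $\Theta(d^2\log(1/\varepsilon))$ with absolute constants, a factor $d$ above that of general first-order methods.

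## 1 Introduction

Adaptive optimizers give each parameter its own learning rate. Adam also replaces the gradient by a moving average, so a step may oppose the current gradient. AdaRem (Liu et al., 2020) uses the moving average only to raise or lower each learning rate inside a band. Its authors single out two properties of this *resilience*: the multipliers are bounded, and the signs of the gradient are preserved.

Their analysis does not show what this freedom is worth. They prove an $O(\sqrt T)$ regret bound, which gives $O(\varepsilon^{-2})$ steps on a fixed convex objective, and their constant deteriorates as the band widens. The subgradient method already needs only $\varepsilon^{-2}$ steps. That count is optimal for all first-order methods in dimension $d\gtrsim\varepsilon^{-2}$. At higher accuracy, however, cutting-plane methods need only $O(d\log(1/\varepsilon))$ queries (Nemirovski and Yudin, 1983). How much of this gap can be closed by modulating learning rates within a band?

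Our contributions are as follows.

- We give a planar function on which every choice of learning rates with ratio $K\le(6\varepsilon)^{-1/2}$ needs $\Omega(K^{-3}\varepsilon^{-2})$ steps (Theorem 1).
- We match this bound in every fixed dimension, and show that $O(\log(1/\varepsilon))$ steps suffice just above $K=\varepsilon^{-1/2}$ (Theorem 2).
- We show that sign preservation alone costs a factor $\Theta(d)$ at high accuracy (Theorem 3).

The lower bounds cover unconstrained AdaRem without weight decay, for every schedule and momentum parameter. The upper bounds use new rules for choosing the multipliers. They are complexity results, and we report no experiments.

## 2 Related work

The closest earlier work studies either particular parameter-wise rules or the limits of scalar learning rates. We know of no earlier determination of the complexity as a function of $K$.

**Parameter-wise learning rates.** Cautious optimizers (Liang et al., 2024) and Grams (Cao et al., 2024) also preserve signs. Kunstner et al. (2023) use cutting planes to search for a diagonal preconditioner, and compete with the best fixed one on smooth strongly convex functions. Their rate depends on a condition number. Our logarithmic bounds need neither smoothness nor conditioning.

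**Scalar learning rates.** For smooth objectives, the silver schedule accelerates gradient descent (Altschuler and Parrilo, 2025). Its rate is optimal among predetermined schedules (Jeong and Hong, 2026), but not among adaptive ones (Divilkovskiy, 2026). For nonsmooth objectives, narrow valleys are known to defeat particular line searches (Wolfe, 1975; Hiriart-Urruty and Lemaréchal, 1993; Asl and Overton, 2018). Our planar example belongs to this family, with walls chosen to defeat every rule.

**Cutting planes.** We use the centroid method (Levin, 1965; Newman, 1965) and the nested-box resisting oracle of Nemirovski and Yudin (1983). Lemma 1 adapts the recursion on slices used in nested convex body chasing (Bansal et al., 2018; Argue et al., 2018). Basu et al. (2025) prove lower bounds quadratic in $d$ when each oracle answer is one bit. In Theorem 3, the oracle returns a full subgradient and only the motion is restricted.

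## 3 Method

This section fixes the model, explains the obstruction, and then presents the algorithms and their guarantees. All proofs are in the appendix.

### 3.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the element-wise product, and $e_k$ for the coordinate vectors. The objective $f:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. It attains its minimum $f^*$ at a point $\theta^*$ within distance 1 of the starting point $\theta_0$. Unless stated otherwise, $\theta_0=0$.

At each iterate, an oracle returns $f(\theta_t)$ and some $g_t\in\partial f(\theta_t)$. A *$K$-resilient method* updates
$$
\theta_{t+1}=\theta_t-\eta_t\,a_t\odot g_t,\qquad \eta_t\ge0,\quad a_t\in[1,K]^d, \tag{1}
$$
where $\eta_t$ and $a_t$ may depend on all earlier oracle answers, including the current one. After rescaling $\eta_t$, this is the band $[1-\lambda,1+\lambda]$ with $K=(1+\lambda)/(1-\lambda)$. For $K=\infty$, that is $\lambda=1$, we allow every $a_t\in[0,\infty)^d$.

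Let $T_d(K,\varepsilon)$ be the least $T$ such that some deterministic $K$-resilient method guarantees $\min_{t\le T}f(\theta_t)-f^*\le\varepsilon$ for every such objective and oracle. It is nonincreasing in $K$.

### 3.2 Motivation

#### 3.2.1 Key observation

Consider a valley whose floor has slope about $\varepsilon$ and whose walls have slope about 1. A step that overshoots the floor by $h$ can advance $K\varepsilon h$ along it. Long oscillations are therefore useful, provided the return trip does not undo the advance.

An outer wall tilted backwards by $K^2\varepsilon$ does undo it. Such a wall can be placed at distance about $K^2\varepsilon$ from the floor, which limits the advance to $K^3\varepsilon^2$ per step.

**Theorem 1.** *Let $d\ge2$ and $6K^2\varepsilon\le1$. There is an admissible objective, the maximum of four affine functions, with the following property. If the oracle returns the gradient of an active piece, then every sequence of the form (1) satisfies*
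$$
f(\theta_t)-f^*>\varepsilon\qquad\text{for all }t<\frac1{432K^3\varepsilon^2}.
$$

For $K=1$, this says that no scalar stepsize rule beats $\varepsilon^{-2}$, even in the plane.

#### 3.2.2 Repairing an oscillation

When $K^2\varepsilon\gg1$, the tilted wall violates the Lipschitz bound, which suggests a threshold. To prove it, we must return from a long oscillation in a bounded number of steps.

The difficulty is that correcting one coordinate disturbs all the others. These disturbances can combine into a direction in which $f$ is flat, and there the gradient does not point back. Our algorithms use a factor of two of the band to prevent such cancellations.

### 3.3 Optimal resilient methods

**Targets.** Let $F_t=\min_{s\le t}f(\theta_s)$, and define the nested convex sets
$$
P_t=\bigl\{y:\ \|y\|\le2,\ \ f(\theta_s)+\langle g_s,y-\theta_s\rangle\le F_t-\varepsilon/2\ \text{ for all }s\le t\bigr\}.
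$$
The run is divided into *epochs*. At the start of an epoch we freeze $P=P_t$, $F=F_t$, an iterate $b$ with $f(b)=F$, and a central point $w\in P$ given by Lemma 1. A time $t$ in the epoch is *valid* if
$$
w+\tfrac12\,6^{-d}(P-P)\subseteq P_t .
$$
The first time of each epoch is valid.

**Steps.** Each step aims at a target $z\in\{w,b\}$. Put $x=\theta_t-z$ and $g=g_t$; we will always have $\langle g,x\rangle>0$. The *pivot* $j$ maximizes $g_jx_j$, and $M=g_jx_j$. A step with *gain* $G\in(0,x_j^2]$ uses
$$
\eta=\frac{G}{KM},\qquad a_k\in[1,2]\quad(k\ne j).
$$
There are two kinds of step.

- A *reset* has $G=x_j^2$ and $a_j=K$. It sets $x_j$ to zero.
- A *partial step* has $G<x_j^2$ and $a_j\in[K/2,K]$. It lowers $x_j^2$ by at least $G/2$.

The free multipliers are chosen by Lemma 3. For $k\ne j$, we call the increment $p=-\eta a_kg_k$ a *spill* on coordinate $k$. Steps are grouped into *rounds*. A spill is *live* until its coordinate is reset or a new round begins.

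> **Algorithm 1: one epoch below the threshold.**
> Set $\Gamma=\gamma^3K^3\varepsilon^2$ and $H=\gamma^2K^2\varepsilon$, for a small constant $\gamma=\gamma(d)$. While the time is valid, aim at $w$ and apply the first rule that fits.
> 1. If $x_j^2\le\max(\Gamma,HM)$, reset.
> 2. If this round has had no partial step, take one with gain $\Gamma$.
> 3. Otherwise take a partial step with gain $HM$. This completes the round.

> **Algorithm 2: one epoch above the threshold.** The epoch is a single round.
> 1. While the time is valid, reset towards $w$.
> 2. Then, while some live spill exceeds 1 in absolute value, reset towards $b$.

**Theorem 2.** *Fix $d\ge2$ and $\alpha\in(0,1]$, and let $\varepsilon$ be sufficiently small in terms of $d$ and $\alpha$.*

*(a) If $K^2\varepsilon\le1/\ln(1/\varepsilon)$, then $T_d(K,\varepsilon)=\Theta_d\bigl(K^{-3}\varepsilon^{-2}\bigr)$.*

*(b) If $K^2\varepsilon\ge\varepsilon^{-\alpha}$, then $T_d(K,\varepsilon)=\Theta_{d,\alpha}\bigl(\ln(1/\varepsilon)\bigr)$.*

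*The constants do not depend on $K$ or $\varepsilon$.*

For fixed $\lambda<1$, the optimal count at small $\varepsilon$ is thus $\Theta_d((1-\lambda)^3/\varepsilon^2)$. For $K=\varepsilon^{-\beta}$, it is $\Theta(\varepsilon^{-(2-3\beta)})$ when $\beta<1/2$ and logarithmic when $\beta>1/2$.

### 3.4 Full resilience

At $\lambda=1$, only sign preservation remains. Here we also determine the dependence on the dimension.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $d\ge3$ and $\varepsilon\le cd^{-3}$,*
$$
c\,d^2\ln(1/\varepsilon)\le T_d(\infty,\varepsilon)\le C\,d^2\ln(1/\varepsilon).
$$

The lower bound applies to every deterministic sign-preserving optimizer, whatever momentum it keeps internally. In the hard function, some variables must store an encoding of the others. Moving far enough to learn anything new changes a constant fraction of the encoding, but each subgradient releases at most one of its coordinates.

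## 4 Conclusion

In fixed dimension, a learning-rate ratio $K$ saves a factor of order $K^3$ until $K$ approaches $\varepsilon^{-1/2}$. Just beyond that point, the complexity becomes logarithmic. Even an unlimited ratio leaves sign-preserving methods a factor $d$ behind cutting planes.

Two gaps remain. For $1/\ln(1/\varepsilon)<K^2\varepsilon\le1/6$, Theorem 1 and monotonicity determine the complexity only up to a factor $\ln^{3/2}(1/\varepsilon)$, and we do not determine it in the window $1/6<K^2\varepsilon\le\varepsilon^{-o(1)}$. Also, the constants in Theorem 2 grow very quickly with $d$, so the joint dependence on $d$ and finite $K$ is open.

## A Proof of Theorem 1

Put $\nu=6\varepsilon$. Using only the first two coordinates, let
$$
f(u,v)=\tfrac13\max\{\nu u+|v|,\ \ 2|v|-2K^2\nu u\},\qquad\theta_0=(1,0).
$$
Since $K^2\nu\le1$, the function is 1-Lipschitz. It is nonnegative and vanishes at the origin. We track the potential $\Phi=u+K\nu|v|$.

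If the gradient comes from the second term, it is a positive multiple of $(-K^2\nu,\pm1)$. Then (1) gives $\Delta u\ge K\nu|\Delta v|$, so $\Phi$ does not decrease.

If it comes from the first term, then $|v|\le(\nu+2K^2\nu)u\le3K^2\nu\Phi$, and (1) gives $\Delta u\ge-K\nu|\Delta v|$. Using $|v+\Delta v|\ge|\Delta v|-|v|$, we get
$$
\Delta\Phi\ge-2K\nu|v|\ge-6K^3\nu^2\Phi=-216K^3\varepsilon^2\Phi .
$$

By Bernoulli's inequality, $\Phi_t>1/2$ for $t<1/(432K^3\varepsilon^2)$. Finally, $K\nu^2\le1$ gives $f(\theta_t)\ge\nu\Phi_t/3>\varepsilon$. ∎

*Remark.* Returning an average, or any other point computed from the oracle answers, does not help. The function $\tilde f=\max\{f,\frac\nu3(\frac14-u)\}$ agrees with $f$ on the open set $\{f>\varepsilon\}$, so the iterates above cannot distinguish them. We have $\min\tilde f=\nu/24$ and $f+\tilde f\ge\nu/12$. Every output therefore has error at least $\varepsilon/8$ on one of the two functions.

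## B Proof of Theorem 2

The lower bound in (a) is Theorem 1. The lower bound in (b) is the classical $\Omega(\ln(1/\varepsilon))$ bound for all first-order methods (Nemirovski and Yudin, 1983).

For the upper bounds, we bound the number of steps during which $F_t>f^*+\varepsilon$, and we assume this inequality throughout. It implies that $P_t$ contains the ball $B(\theta^*,\varepsilon/2)$.

### B.1 Central targets

**Lemma 1.** *For each $m$ there are a constant $\ell_m$ and an online rule with the following property. Given nonempty compact convex sets $Q_1\supseteq Q_2\supseteq\cdots$ in an $m$-dimensional Euclidean space, it selects points $w_i$ such that*
$$
w_i+6^{-m}(Q_i-Q_i)\subseteq Q_i,\qquad\sum_i\|w_{i+1}-w_i\|\le\ell_m\operatorname{diam}Q_1 .
$$

*Proof.* We use induction on $m$. Singletons, and hence the case $m=0$, are trivial.

To start a phase, take a longest chord of the current set, of length $h$. Let $\Pi$ be its perpendicular bisector, and measure signed heights from $\Pi$. All points of the set have heights in $[-h/2,h/2]$. The phase lasts as long as $Q_i$ has points at both heights $\pm h/4$. During the phase, apply the $(m-1)$-dimensional rule to the slices $Q_i\cap\Pi$.

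To check the inclusion, let $y,y'\in Q_i$. Choose $c\in Q_i$ whose height is $-1/2$ times that of $y'$. Then $p=(y+2c)/3$ lies in $Q_i$ and $q=(y'+2c)/3$ lies in $Q_i\cap\Pi$. With $\sigma=6^{-m}$,
$$
w_i+\sigma(y-y')=\tfrac12\bigl[w_i+6\sigma(p-w_i)\bigr]+\tfrac12\bigl[w_i+6\sigma(w_i-q)\bigr].
$$
The first bracket lies in $Q_i$ by convexity, and the second by induction.

The movement during a phase, including the jump to the next phase, is at most $(\ell_{m-1}+1)h$. When a phase ends, one endpoint of its chord is farther than $h/4$ from all later sets. The finished phases with $h\in(\Delta/2,\Delta]$ therefore give $\Delta/8$-separated points in a set of diameter at most $\Delta$. There are at most $17^m$ of them. Summing over dyadic $\Delta$ gives $\ell_m=2(17^m+1)(\ell_{m-1}+1)$. ∎

We apply this rule to the sets $P$ of successive epochs. Within an epoch, let $N$ be the norm whose unit ball is $P-P$.

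**Lemma 2.**

*(i) There are at most $E=O_d(\ln(1/\varepsilon))$ epochs.*

*(ii) At a valid time $t$, the quantity $\mu_t=\langle g_t,\theta_t-w\rangle$ satisfies*
$$
\mu_t\ge\varepsilon/2+(f(\theta_t)-F)_+,\qquad|\langle g_t,u\rangle|\le2\cdot6^d\mu_tN(u)\quad\text{for all }u .
$$

*(iii) Every $\theta\in\mathbb R^d$ satisfies $N(\theta-w)\le3\bigl(1+\|\theta\|+(f(\theta)-F)_+/\varepsilon\bigr)$.*

*Proof.* Let $B=\frac126^{-d}(P-P)$.

(i) When an epoch ends, $P_t$ misses some $q\in w+B$. The body $q+B$ lies in $P$ and is symmetric about $q$, so the convex set $P_t$ misses at least half of it. The volume thus shrinks by a fixed fraction depending on $d$. It remains between the volumes of balls of radii $\varepsilon/2$ and 2.

(ii) Every $y\in P_t$ satisfies $\langle g_t,\theta_t-y\rangle\ge f(\theta_t)-F_t+\varepsilon/2$. Take $y=w$ for the first claim, and let $y$ range over $w+B$ for the second.

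(iii) Let $r=1+\|\theta\|+(f(\theta)-F)_+/\varepsilon$ and $y=\theta^*+(\theta-\theta^*)/(2r)$. Then $\|y\|\le2$. Since $f^*\le F-\varepsilon$ and $f(\theta)\le F-\varepsilon+r\varepsilon$, convexity gives $f(y)\le F-\varepsilon/2$. So $y$, $\theta^*$ and $w$ all lie in $P$, and $N(\theta-w)\le2r+1\le3r$. ∎

Since $\langle g,x\rangle>0$ and $\|g\|\le1$, every step satisfies
$$
\langle g,x\rangle\le dM,\qquad M\le|x_j|,\qquad\sum_k|g_kx_k|\le2dM. \tag{2}
$$
Its vector of spills has norm at most $2\eta$. By Lemma 2(ii), a step aimed at $w$ has $M\ge\varepsilon/(2d)$. In particular,
$$
\text{every reset towards }w\text{ has }\sqrt G\ge\varepsilon/(2d). \tag{3}
$$

### B.2 Preventing cancellation

**Lemma 3.** *Let $K\ge2$ and $A=9d\,3^d$. The free multipliers can be chosen so that, after $i$ steps of a round, every live spill $p$ on a coordinate $k$ satisfies $N(pe_k)\le2A^iN(\theta-w)$, where $\theta$ is the current iterate.*

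*Proof.* Let $y,q\in\mathbb R^d$, let $\xi$ be uniform on $[1,2]^d$, and put $\omega=\max_kN(q_ke_k)$. We claim that
$$
\Pr\bigl[N(y+\xi\odot q)<\max(N(y),\omega)/A\bigr]\le8d/A. \tag{4}
$$
If $N(y)\ge4d\omega$, then $N(y+\xi\odot q)\ge N(y)/2$ always. Otherwise, condition on all entries of $\xi$ except one whose index attains $\omega$. By the triangle inequality, any two bad values of that entry differ by at most $8d/A$. This proves (4).

A *hybrid* is a point that takes each coordinate from one of $\theta$, $w$ and $b$. There are $3^d$ patterns. We say a hybrid *retains* the coordinates it takes from $\theta$. We prove by induction that
$$
N(pe_k)\le2A^iN(h-w)
$$
for every hybrid $h$ and every live spill $p$ on a coordinate $k$ that $h$ retains. At the start of a round there are no live spills.

Parametrize a step by $\xi_k=a_k$ for $k\ne j$ and, in a partial step, by $\xi_j=2a_j/K$. Each new hybrid equals an old hybrid plus $\xi\odot q$, where

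- $q_k=-\eta g_k$ on retained coordinates $k\ne j$;
- $q_j=-K\eta g_j/2$ if the step is partial and $j$ is retained;
- all other entries of $q$ vanish.

The old hybrid has the same pattern, except that in a reset a retained pivot is taken from the target. It therefore retains every old spill that is still live and retained in the new hybrid.

Since $3^d\cdot8d/A<1$, some $\xi$ avoids the event in (4) for all patterns at once. Choose such a $\xi$. The old spills lose a factor of at most $A$, and each new retained spill has $N(pe_k)\le2\omega$. This completes the induction. Taking $h=\theta$ proves the lemma. ∎

### B.3 Counting the steps of a round

Fix an integer $D$, to be chosen in each regime, and let $n=4Dd^D$. We consider only the first $n$ steps of a round. From now on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $d$ and $D$.

Let $p$ be a spill on coordinate $k$, created by a step $s$ aimed at $w$ and live at time $t$. Lemma 2(ii) and (2) give
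$$
p^2\le2\eta_s|\langle g_s,pe_k\rangle|\lesssim\eta_s\mu_sN(pe_k)\lesssim\frac{G_s}KN(pe_k).
$$
Lemma 3 and Lemma 2(iii) then give the main estimate:
$$
p^2\lesssim\frac{G_s}K\Bigl(1+\|\theta_t\|+\frac{(f(\theta_t)-F)_+}\varepsilon\Bigr). \tag{5}
$$

We arrange the steps in a forest. Suppose that step $t$ is a reset, and that the previous step of the round with the same pivot was a reset towards the same target. Then $x_j$ is the sum of the live spills on $j$. The *parent* of $t$ is the step $s$ that created the spill $p$ of largest absolute value among them. We write $s\to t$, and we have
$$
\sqrt{G_t}\le n|p|\le2n\eta_s. \tag{6}
$$
All other steps are roots. A parent and its child have the same target. A step has at most $d$ children, because a reset ends the life of all spills on its pivot.

A round of Algorithm 2 has at most $2d$ roots. A round of Algorithm 1 has at most $d+3\le3d$: the first use of each pivot, two partial steps, and the next use of the pivot of the first partial step.

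Consequently, if no chain $s_0\to s_1\to\cdots$ has more than $D$ members, the forest has at most $3Dd^D<n$ vertices. **The round then ends in fewer than $n$ steps.**

**Lemma 4.** *Suppose that $s\to t\to u$ are aimed at $w$, and that $1+\|\theta_t\|\le\Lambda M_t/\varepsilon$ for some $\Lambda\ge1$. Then*
$$
\sqrt{G_u}\lesssim\frac{\Lambda G_s}{K^2\varepsilon}.
$$

*Proof.* Lemma 2(ii) and (2) give $(f(\theta_t)-F)_+\le dM_t$. By (5) and (6), $G_t\lesssim\Lambda G_sM_t/(K\varepsilon)$. Hence $\eta_t=G_t/(KM_t)\lesssim\Lambda G_s/(K^2\varepsilon)$. Now apply (6) to $t\to u$. ∎

### B.4 Below the threshold

Take $D=4$. We choose $\gamma\le1/2$ small in terms of $d$; no hidden constant depends on $\gamma$.

If $K<1/\gamma$, use the subgradient method with stepsize $\varepsilon$. Each step lowers $\|\theta-\theta^*\|^2$ by at least $\varepsilon^2$, which gives the claimed bound. Assume from now on that $K\ge1/\gamma$, and run Algorithm 1. We prove the following by induction over the rounds.

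**Claim.** *Each round has fewer than $n$ steps, and each completed round lowers $\|\theta-w\|^2$ by at least $\Gamma/4$.*

*The iterates are bounded.* Every step satisfies
$$
G\le\Gamma\qquad\text{or}\qquad\eta\le H/K. \tag{7}
$$
Since $\Gamma/(K\varepsilon)=\gamma H$ and $M\ge\varepsilon/(2d)$, we get $\eta\le2dH$. A step therefore increases $\|\theta-w\|$ by at most $4dH$.

Each epoch has at most one incomplete round, and the targets move at most $4\ell_d$ in total. By the induction hypothesis, during the first $n$ steps of the current round,
$$
\|\theta-w\|\le R:=2+4\ell_d+4dnEH .
$$
The assumption $K^2\varepsilon\le1/\ln(1/\varepsilon)$ gives $R\lesssim1$. So Lemma 4 applies with $\Lambda\lesssim1$.

*The round is short.* Suppose that $s_0\to\cdots\to s_4$ is a chain. If $G_{s_0}\le\Gamma$, Lemma 4 gives $\sqrt{G_{s_2}}\lesssim\gamma^3K\varepsilon$. Otherwise, (6) and (7) give $\sqrt{G_{s_1}}\lesssim\gamma^2K\varepsilon$.

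A further application of Lemma 4 shows that $s_4$ or $s_3$ has $\sqrt G\lesssim\gamma^4\varepsilon$. For small $\gamma$, this contradicts (3). So the round has fewer than $n$ steps.

*A completed round makes progress.* Let $S_k$ be the sum of the squares of the live spills on coordinate $k$. Note that $H^2/K=\gamma\Gamma$. By (5) and (7), just before any step,
$$
\sum_kS_k\lesssim\frac{\Gamma M}{K\varepsilon}+\frac{H^2}{K^2}\lesssim\gamma\max(\Gamma,HM). \tag{8}
$$
By (2), the new spills $p_k$ of a step satisfy
$$
\sum_{k\ne j}2|x_kp_k|\le8dG/K. \tag{9}
$$
Every step except the last has $G\le\max(\Gamma,H^2)$, because $x_j^2\le HM\le H|x_j|$ implies $x_j^2\le H^2$. For these steps, the right side of (9) is at most $8d\gamma\Gamma$.

Consider $Z=\sum_k(x_k^2-S_k)_+$. It initially equals $\|x^\circ\|^2$, where $x^\circ$ is the value of $\theta-w$ at the start of the round. Before the last step, it changes as follows.

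- For $k\ne j$, the quantity $x_k^2-S_k$ changes by $2x_kp_k$. By (9), these changes add $O(\gamma\Gamma)$ to $Z$ in total.
- A reset sets the pivot's term to zero.
- At the first partial step, $x_j^2>\max(\Gamma,HM)$, so (8) gives $x_j^2-S_j\ge\Gamma/2$. The pivot's term falls by at least $\Gamma/2$.

Just before the last step, we therefore have
$$
\|x\|^2\le Z+\sum_kS_k\le\|x^\circ\|^2-\frac\Gamma2+O(\gamma)(\Gamma+HM).
$$
The last step has $G=HM$ and $\eta=H/K$. By (9), it changes $\|x\|^2$ by at most
$$
-\frac{HM}2+\frac{8dHM}K+\frac{4H^2}{K^2}\le-\frac{HM}2+O(\gamma)(\Gamma+HM).
$$
Adding these two bounds proves the claim for small $\gamma$.

Each completed round thus lowers $\|\theta-w\|$ by at least $\Gamma/(8R)$. The initial distance, the target movements and the incomplete rounds contribute at most $R$ in total. So there are at most $8R^2/\Gamma$ completed rounds. Since $\ln(1/\varepsilon)\le\varepsilon^{-1/2}\le K^{-3}\varepsilon^{-2}$, the number of steps is at most
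$$
n\,(8R^2/\Gamma+E)=O_d(K^{-3}\varepsilon^{-2}).\qquad∎
$$

### B.5 Above the threshold

By monotonicity we may assume that $K^2\varepsilon=1/\delta$, where $\delta=\varepsilon^\alpha$. Run Algorithm 2, and set
$$
i=\lceil3/\alpha\rceil,\qquad D=2i+1,\qquad R=2+nE,\qquad L=(2R+n)^2 .
$$
Both $R$ and $L$ are polylogarithmic in $1/\varepsilon$. For small $\varepsilon$, their powers are absorbed by any positive power of $\delta$ or $1/K$.

We prove two statements by induction over the epochs. At the start of epoch $r$, the current iterate, $w$ and $b$ have sup-norm at most $2+n(r-1)$. Also, the epoch has fewer than $n$ steps.

Let $\pi_t$ be the largest absolute value of a live spill at time $t$, or 0 if there is none. Each coordinate of $\theta_t$ equals that coordinate of one of the three points above, plus its live spills. Hence
$$
\|\theta_t\|_\infty\le2+n(r-1)+n\pi_t,\qquad G_t\le L\max(1,\pi_t^2). \tag{10}
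$$

*Large spills force a large function value.* We show by induction on $t$ that
$$
\pi_t>1\quad\Longrightarrow\quad dM_t\ge f(\theta_t)-F\gtrsim\frac{K\varepsilon\pi_t^2}L\quad\text{and}\quad\eta_t\le\sqrt\delta. \tag{11}
$$
By the induction hypothesis, earlier steps with $\pi_s>1$ created only spills of size at most $2\sqrt\delta<1$. So the largest live spill came from a step with $\pi_s\le1$. Such a step is aimed at $w$ and has $G_s\le L$. Now (5) and (10) give
$$
\pi_t^2\lesssim\frac LK\Bigl(R\pi_t+\frac{(f(\theta_t)-F)_+}\varepsilon\Bigr).
$$
Since $LR/K\to0$ as $\varepsilon\to0$, the first term on the right can be absorbed. This proves the lower bound on $f(\theta_t)-F$.

Next, $\langle g_t,\theta_t-z\rangle\ge f(\theta_t)-F>0$ for either target: by Lemma 2(ii) for $w$, and by convexity for $b$. In particular, the steps towards $b$ are well defined. Finally, (2) and (10) give $\eta_t=G_t/(KM_t)\lesssim L^2\delta$. This proves (11).

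*Chains aimed at $w$ are short.* By (10), (11) and $M_t\ge\varepsilon/(2d)$, Lemma 4 applies with $\Lambda\lesssim LR$. If $s\to t\to u$ and $G_s\le L$, it gives $G_u\lesssim L^3R^2\delta^2G_s$, and hence $G_u\le\delta G_s$.

By (6), (10) and (11), the first or second member of any chain has gain at most $L$. A chain with $2i+2$ members would therefore contain a gain of at most $L\delta^i\le L\varepsilon^3$. This contradicts (3).

*Chains aimed at $b$ are short.* All these steps have $\pi_t>1$, so $M_t\gtrsim K\varepsilon/L$. If $s\to t$, then (6) gives $\eta_t\lesssim L\delta\eta_s^2$. Since $\eta_s\le\sqrt\delta$, we get $\eta_t\le\delta\eta_s$.

On the other hand, (2) gives $\eta_t=x_j^2/(KM_t)\ge M_t/K\gtrsim\varepsilon/L$. A chain with $i+1$ members would end with $\eta\le\varepsilon^3$, which is impossible.

The epoch thus has fewer than $n$ steps. Its last iterate has $\pi_t\le1$. By (11), so does every iterate with $f(\theta_t)\le F$. So (10) bounds the next starting point and the next $b$ by $2+nr$ in sup-norm, while $\|w\|\le2$ always. This completes the induction. The total number of steps is at most $nE=O_{d,\alpha}(\ln(1/\varepsilon))$. ∎

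## C Proof of Theorem 3

### C.1 Upper bound

Maintain a convex body, initially $B(0,2)$, and let $w$ be its centroid. While $\langle g,\theta-w\rangle>0$, choose $j$ with $g_j(\theta_j-w_j)>0$. Set $\theta_j=w_j$, using learning rate zero on the other coordinates.

After at most $d$ steps we have $\langle g,\theta-w\rangle\le0$. Unless $\theta$ is $\varepsilon$-optimal, $g\neq0$ and the halfspace $\{y:\langle g,y-w\rangle\le0\}$ contains $B(\theta^*,\varepsilon)$. Intersect the body with this halfspace and repeat.

A halfspace whose boundary passes through the centroid contains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). There are therefore $O(d\ln(2/\varepsilon))$ cuts, each costing at most $d$ steps. ∎

### C.2 Lower bound

We first give a version of the classical resisting oracle in which each query reveals a small cube.

**Lemma 5.** *Let $m,J\ge1$, $r_0=1/(2\sqrt m)$ and $\rho=r_04^{-J}/(4m)$. Let $Q=\{y\in\mathbb R^m:\|y\|_\infty\le4r_0\}$. An adversary can answer $mJ$ adaptive queries, each time revealing a function $\phi$ and its active pieces within sup-distance $\rho$ of the query. The final $\phi$ is a 2-Lipschitz maximum of affine functions, and:*

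1. *Outside $Q$, only the pieces of $2\|y\|_\infty-3r_0$ are active. On $Q$, we have $\phi\le3$.*
2. *The minimum of $\phi$ lies in $(0,1/2]$ and is attained within distance $2/3$ of the origin.*
3. *Outside $Q$ and on all revealed cubes, $\phi>\min\phi+r_080^{-J}$.*

*Proof.* Put $r_k=r_04^{-k}$, $s_k=20^{-k}$, $v_0=r_0$, $v_{k+1}=v_k-s_kr_k/2$ and $c_0=0$. Start from $\phi=2\|y\|_\infty-3r_0$, and regard the complement of $Q$ as revealed. We add pieces in stages $k=0,\dots,J-1$. At the start of stage $k$ we maintain
$$
\phi(y)>v_k+s_k\|y-c_k\|_\infty\qquad\text{at every revealed }y. \tag{12}
$$
This holds for $k=0$.

Stage $k$ first adds $v_k+s_k(\|y-c_k\|_\infty-3r_k)$ to the maximum, and then answers $m$ queries. At the $i$th query $y^{(i)}$, choose a coordinate $j$ that maximizes $|(y^{(i)}-c_k)_j|$ among those not yet used in this stage. Let $\sigma_j\in\{\pm1\}$ be the sign of this entry, and add the piece
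$$
v_k+s_k\bigl(\sigma_j(y-c_k)_j-3i\rho\bigr).
$$
On the cube around $y^{(i)}$, later pieces of the stage are strictly smaller than this one, by the choice of $j$ and the offsets. By (12), all pieces of the stage are inactive on sets revealed before the stage. So the answers are consistent.

After $m$ queries, set $c_{k+1}=c_k-r_k\sigma$. For a revealed $y$, write $t=\|y-c_k\|_\infty/r_k$. Since $(3m+1)\rho\le r_k/4$,
$$
\phi(y)\ge v_k+s_kr_k\max\Bigl(-\frac14,\,t-3\Bigr)>v_k+s_kr_k\Bigl(-\frac12+\frac{t+1}{20}\Bigr)\ge v_{k+1}+s_{k+1}\|y-c_{k+1}\|_\infty .
$$
This is (12) for $k+1$.

Finally, add the constant piece $v^*=v_J-s_Jr_J$. For $k<J$,
$$
v^*\ge v_k-\Bigl(\frac{40}{79}+\frac1{80}\Bigr)s_kr_k>v_k-\frac23s_kr_k .
$$
In particular, $0<v^*\le1/2$. Since $\|c_J-c_{k+1}\|_\infty\le r_k/3$, every piece of stage $k$ is at most $v_k-\frac23s_kr_k$ at $c_J$. Since $\|c_J\|_\infty\le4r_0/3$, the initial pieces are negative there.

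So $c_J$ is a minimizer with value $v^*$, which proves property 2. Property 3 follows from (12) with $k=J$. The function equals $5r_0\le3$ on the boundary of $Q$, so convexity completes property 1. ∎

We now return to Theorem 3. Let $m=\lfloor d/3\rfloor$. Kashin's theorem (Kashin, 1977) gives an absolute constant $\kappa\in(0,1]$ and a linear isometry $V:\mathbb R^m\to\mathbb R^{2m}$ such that $\|Vy\|_1\ge\kappa\sqrt m\,\|y\|$ for all $y$.

Put $q=\lfloor\kappa^2m/4\rfloor$. By Cauchy–Schwarz, a set $S$ of at most $q$ coordinates contributes at most $\frac\kappa2\sqrt m\,\|y\|$ to $\|Vy\|_1$. Hence
$$
\max_{i\notin S}|(Vy)_i|\ge\frac\kappa{4\sqrt m}\|y\|. \tag{13}
$$

Let $\tau=\kappa\rho/(48\sqrt m)$. Ignoring any remaining coordinates, define on $\mathbb R^m\times\mathbb R^{2m}$
$$
f(y,z)=\max\bigl\{\tau\phi(y),\ \tfrac12\|z-Vy\|_\infty\bigr\}.
$$
This function is 1-Lipschitz. Its minimum $\tau\min\phi\le\tau/2$ is attained at a point $(y^*,Vy^*)$ of norm at most $2\sqrt2/3<1$.

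The oracle returns the gradient of the first active affine piece, listing the pieces of the second term first and those of $\phi$ in order of creation. Each such gradient has at most one nonzero $z$-coordinate. Therefore **each step changes at most one coordinate of $z$.**

Call an iterate *exposed* if $\|z-Vy\|_\infty\le6\tau$. At an iterate that is not exposed, $f>3\tau$. By property 1, the oracle can answer there without any query to $\phi$.

Split the iterates into blocks of $q+1$ consecutive points. Two exposed iterates $(y,z)$ and $(y',z')$ in one block have $z_i=z_i'$ outside a set of at most $q$ indices. Outside that set, $|(V(y-y'))_i|\le12\tau$. So (13) gives $\|y-y'\|\le\rho$. A single query to the adversary of Lemma 5, made at the first exposed iterate, therefore serves the whole block.

The adversary can thus answer $mJ$ blocks, using dummy queries at the end if needed. These contain $(q+1)mJ\ge\kappa^2m^2J/4$ iterates. Those that are not exposed have error above $5\tau/2$. Together with property 3, this shows that all of them have error greater than
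$$
\tau r_080^{-J}=\frac{\kappa}{768\,m^{5/2}}\,320^{-J}.
$$
Take the largest $J$ for which this quantity is at least $\varepsilon$. If $\varepsilon\le cd^{-3}$ for a sufficiently small absolute constant $c$, then $J\ge\frac16\log_{320}(1/\varepsilon)$. Hence $T_d(\infty,\varepsilon)=\Omega(d^2\ln(1/\varepsilon))$. ∎
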